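# A short analysis of adaptive sampling for noisy linear classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the regret and label bounds of Cavallanti, Cesa-Bianchi and Gentile (2011) for their margin-based adaptive sampler. The original analysis rests on concentration of the smallest eigenvalue of an empirical correlation matrix. We replace this by a scalar recursion, and use no external results besides Hoeffding's inequality and the Sherman–Morrison formula. The algorithm and the assumptions are unchanged. The argument also gives explicit constants and improves the cumulative regret after $n$ steps from $\widetilde O(n^{2/(3+\alpha)})$ to $\widetilde O(n^{1/(2+\alpha)})$, where $\alpha$ is the Mammen–Tsybakov exponent.

**Keywords** Adaptive sampling · Regularized least squares · Label complexity · Low noise

## 1 Introduction

An online classifier that pays for its labels must keep two quantities small: its excess number of mistakes over the Bayes classifier, and its number of queries. For linear classifiers, a common policy is to ask for more data whenever the margin of the current instance falls below a threshold.

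Cavallanti et al. (2011), henceforth CCG, study a policy of this kind based on regularized least squares (RLS). On seeing a small margin, their *adaptive sampler* requests the label of the following instance. Their main theorem (Theorem 2 in that paper) bounds its regret and its number of queries in terms of a noise exponent that the algorithm does not know. In this note we prove that theorem by more elementary means.

### 1.1 Overview of results

The error of RLS at a point $\mathbf x$ is governed by the quadratic form $q=\mathbf x^\top A^{-1}\mathbf x$, where $A$ is the regularized correlation matrix of the stored instances. CCG bound $q$ through the smallest eigenvalue of $A$. This controls all directions at once, whereas a prediction involves only one.

We fix $\mathbf x$ and follow the number $1/q$. Each stored instance raises it by at least half the squared projection of that instance on a unit vector determined by the past. Moreover, the bound given by Hoeffding's inequality is an exponential in $-1/q$, so it can be averaged one instance at a time. The result is a tail bound for the margin (Lemma 2) whose proof needs no empirical eigenvalue and no exceptional event for the matrix $A$.

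We apply this tail bound once, and a deterministic count then yields both guarantees (Theorem 1). The theorem of CCG is recovered as Corollary 1.

### 1.2 Related work

The only earlier proof we know of is that of CCG, of which Cavallanti et al. (2008) is a preliminary version. It imports eigenvalue concentration from the kernel PCA analysis of Blanchard et al. (2007), and bias and variance estimates from Cesa-Bianchi et al. (2006). It then splits the regret into three sums, two of which need their own deviation argument. A matrix Chernoff bound (Tropp 2012) could supply the eigenvalue estimate, but this would only exchange one imported theorem for another.

We retain three ideas of CCG: the stored examples are i.i.d., Hoeffding's inequality applies conditionally on the instances, and a union bound handles the random sample size. That $q$ controls both bias and variance is also known (Cesa-Bianchi et al. 2006, 2009). We prove what we need of these facts.

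Dekel et al. (2012) and Sekhari et al. (2023) analyze different query rules that allow adversarial instances. Splitting the regret into terms of order $\varepsilon T_\varepsilon$ and $1/\varepsilon$, as we do in (9), follows Dekel et al., whose algorithm already attains the exponents of Theorem 1.

Rank-one recursions of the type in (6) are classical in least-squares theory (e.g., Lai et al. 1979). Following a function of an inverse matrix through random rank-one updates is also the method of Srivastava and Vershynin (2013). Mourtada and Rosasco (2022) are close in spirit: they avoid matrix concentration in ridge regression by means of exchangeability and the Sherman–Morrison formula. Their bounds hold in expectation, while here we need exponential tails.

## 2 Probabilistic model and regret

The examples $(\mathbf X_1,Y_1),(\mathbf X_2,Y_2),\dots$ are i.i.d. in $\mathbb R^d\times\{-1,+1\}$, with $\|\mathbf X_t\|=1$. For an unknown unit vector $\mathbf u$,
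$$\mathbb E[Y_t\mid \mathbf X_t]=\Delta_t,\qquad\text{where }\Delta_t=\mathbf u^\top\mathbf X_t .$$
The Bayes prediction is therefore $\operatorname{sgn}(\Delta_t)$, where we set $\operatorname{sgn}(0)=1$. We write $\mathcal F_t$ for the $\sigma$-algebra generated by the first $t$ examples.

**Assumption 1** (Tsybakov 2004) For some $c>0$ and $\alpha\ge0$, we have $\mathbb P(|\Delta_1|<\varepsilon)\le c\,\varepsilon^\alpha$ for every $\varepsilon>0$.

Let $V$ be the range of $\Sigma=\mathbb E[\mathbf X_1\mathbf X_1^\top]$, and let $\lambda$ be the smallest nonzero eigenvalue of $\Sigma$. Then $\lambda\le\operatorname{tr}\Sigma=1$, the instances lie in $V$ almost surely, and
$$\mathbb E\big[(\mathbf v^\top\mathbf X_1)^2\big]\ge\lambda\|\mathbf v\|^2\qquad\text{for all }\mathbf v\in V. \tag{1}$$

Consider predictions $\widehat Y_t\in\{-1,+1\}$ determined by $\mathcal F_{t-1}$ and $\mathbf X_t$. Given these, a mistake has probability $(1-\widehat Y_t\Delta_t)/2$. Hence the expected cumulative regret is
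$$R_n=\sum_{t=1}^n\Big(\mathbb P(\widehat Y_t\ne Y_t)-\mathbb P(\operatorname{sgn}(\Delta_t)\ne Y_t)\Big)=\mathbb E\sum_{t\le n:\ \widehat Y_t\Delta_t<0}|\Delta_t| . \tag{2}$$

CCG write the risk of $\operatorname{sgn}(f)$ as $\mathbb P(Yf(\mathbf X)<0)$, leaving ties aside. Their expression for the regret is at most (2) whenever $\mathbb P(\Delta_1=0)=0$, which is automatic for $\alpha>0$. Otherwise ties must be counted, as in (2), for the subtracted term to be the Bayes risk.

## 3 Adaptive sampling

Let $(\mathbf X'_i,Y'_i)$ be the $i$th example stored by the algorithm, and let $N_t$ be the number stored during the first $t$ steps. A label is queried exactly when its example is stored. The RLS margin at $\mathbf x$ based on $s$ stored examples is
$$f_s(\mathbf x)=\mathbf x^\top\Big(I+\mathbf x\mathbf x^\top+\sum_{i=1}^s\mathbf X'_i\mathbf X_i'^\top\Big)^{-1}\sum_{i=1}^sY'_i\mathbf X'_i .$$

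> **Parameters:** $\lambda$ and $\rho_1,\rho_2,\dots$ Initially $N_0=0$.
>
> For $t=1,2,\dots$:
>
> 1. Receive $\mathbf X_t$, compute $\widehat\Delta_t=f_{N_{t-1}}(\mathbf X_t)$, and predict $\widehat Y_t=\operatorname{sgn}(\widehat\Delta_t)$.
> 2. If $N_{t-1}\le\rho_t$, mark example $t$.
> 3. Otherwise let $\theta_t=\sqrt{128\ln t/(\lambda N_{t-1})}$, and mark example $t+1$ if $|\widehat\Delta_t|\le\theta_t$.
> 4. If example $t$ is marked, query $Y_t$ and store $(\mathbf X_t,Y_t)$.

**Fig. 1** The adaptive sampler of CCG (their Fig. 12)

**Theorem 1** *Let Assumption 1 hold, and run the sampler of Fig. 1 with any nondecreasing sequence $\rho_t\ge(16\ln t)/\lambda$. For $n\ge2$, put $K=(512\ln n)/\lambda$. Then*
$$R_n\le\rho_n+2+(c+4)\,K^{\frac{1+\alpha}{2+\alpha}}\,n^{\frac1{2+\alpha}},\qquad
\mathbb E N_n\le\rho_n+2+(c+2)\,K^{\frac{\alpha}{2+\alpha}}\,n^{\frac2{2+\alpha}} .$$

**Corollary 1** (CCG, Theorem 2) *Let Assumption 1 hold, and take $\rho_t=\frac{16}{\lambda^2}\max\{d,\ln t\}$. Then*
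$$R_n=O\left(\frac{d+\ln n}{\lambda^2}+\Big(\frac{\ln n}{\lambda}\Big)^{\frac{1+\alpha}{3+\alpha}}n^{\frac2{3+\alpha}}\right),\qquad
\mathbb EN_n=O\left(\frac{d+\ln n}{\lambda^2}+\Big(\frac{\ln n}{\lambda}\Big)^{\frac{\alpha}{2+\alpha}}n^{\frac2{2+\alpha}}\right),$$
*where the hidden constants depend only on $c$.*

*Proof* Theorem 1 applies because $\lambda\le1$, and it gives the label bound directly. If $K\le n$, the regret bound follows from $n(K/n)^{\frac{1+\alpha}{2+\alpha}}\le n(K/n)^{\frac{1+\alpha}{3+\alpha}}$. If $K>n$, it follows from $R_n\le n\le n(K/n)^{\frac{1+\alpha}{3+\alpha}}$. □

*Remark 1* Ignoring logarithms, and in terms of the label bound $N\approx n^{2/(2+\alpha)}$, Theorem 1 gives average regret of order $N^{-(1+\alpha)/2}$. This improves on the fully supervised rate $N^{-(1+\alpha)/(2+\alpha)}$ of CCG for every $\alpha>0$. Corollary 1 does so only for $\alpha>\sqrt3-1$.

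*Remark 2* In the hard margin case, where $|\Delta_1|\ge\varepsilon_0>0$ almost surely, taking $\varepsilon=\varepsilon_0$ in (9) below gives the logarithmic bounds $R_n\le\rho_n+2+4K/\varepsilon_0$ and $\mathbb EN_n\le\rho_n+2+2K/\varepsilon_0^2$.

## 4 Analysis

We use two standard facts.

* *Hoeffding's inequality* (Hoeffding 1963). Let $\xi_1,\dots,\xi_s$ be independent and centered, each ranging in an interval of length 2. Let $a_1,\dots,a_s$ and $q>0$ be constants with $\sum_ia_i^2\le q$. Then $\mathbb P\big((\sum_ia_i\xi_i)^2>r\big)\le2e^{-r/(2q)}$ for every real $r$. (For $r\le0$ this is trivial.)
* *The Sherman–Morrison formula.* If $A$ is positive definite, then $(A+\mathbf v\mathbf v^\top)^{-1}=A^{-1}-A^{-1}\mathbf v\mathbf v^\top A^{-1}/(1+\mathbf v^\top A^{-1}\mathbf v)$.

### 4.1 The margin at a fixed point

The first lemma is the classical principle of optional skipping (Doob 1936). It plays the role of Lemma 4 in CCG.

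**Lemma 1** *The stored examples form an infinite i.i.d. sequence with the law of $(\mathbf X_1,Y_1)$.*

*Proof* Since $\rho_t\to\infty$, the time $\tau_i$ of the $i$th storage is finite. Whether example $t$ is stored is determined by $\mathcal F_{t-1}$. So if the event $E$ depends only on the first $i-1$ stored examples, then $E\cap\{\tau_i=t\}\in\mathcal F_{t-1}$. For every Borel set $B$ we thus have
$$\mathbb P\big(E,\ (\mathbf X'_i,Y'_i)\in B\big)=\sum_{t\ge1}\mathbb P(E,\ \tau_i=t)\,\mathbb P\big((\mathbf X_t,Y_t)\in B\big)=\mathbb P(E)\,\mathbb P\big((\mathbf X_1,Y_1)\in B\big).\qquad\square$$

The next lemma is the main step.

**Lemma 2** *For every unit vector $\mathbf x\in V$, every integer $s\ge1$ and every $0<\theta\le\sqrt8$,*
$$\mathbb P\big(|f_s(\mathbf x)-\mathbf u^\top\mathbf x|>\theta\big)\le6\,e^{-\lambda s\theta^2/16}.$$

*Proof* By Lemma 1 we may omit the primes on the stored examples. For $0\le i\le s$ let
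$$A_i=I+\mathbf x\mathbf x^\top+\sum_{j\le i}\mathbf X_j\mathbf X_j^\top,\qquad \mathbf z_i=A_i^{-1}\mathbf x,\qquad q_i=\mathbf x^\top\mathbf z_i>0 .$$
Written out, the equation $\mathbf x=A_i\mathbf z_i$ is
$$\mathbf x=\mathbf z_i+q_i\mathbf x+\sum_{j\le i}(\mathbf z_i^\top\mathbf X_j)\,\mathbf X_j . \tag{3}$$
In particular, $\mathbf z_i\in V$ almost surely.

*Averaging over the labels.* Put $a_j=\mathbf z_s^\top\mathbf X_j$, so that $f_s(\mathbf x)=\sum_{j\le s}a_jY_j$, and let $W=\sum_{j\le s}a_j(Y_j-\mathbf u^\top\mathbf X_j)$. Take $i=s$ in (3), and form the inner product first with $\mathbf z_s$ and then with $\mathbf u$. This gives
$$q_s=\|\mathbf z_s\|^2+q_s^2+\sum_{j\le s}a_j^2,\qquad\quad f_s(\mathbf x)-\mathbf u^\top\mathbf x=W-\mathbf u^\top(\mathbf z_s+q_s\mathbf x). \tag{4}$$
By the first identity, $\sum_ja_j^2\le q_s$ and $\|\mathbf z_s+q_s\mathbf x\|^2\le2\|\mathbf z_s\|^2+2q_s^2\le2q_s$. The second then gives $(f_s(\mathbf x)-\mathbf u^\top\mathbf x)^2\le2W^2+4q_s$. Given the instances, Hoeffding's inequality applies to $W$. With $r=\theta^2/2-2q_s$ it yields
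$$\mathbb P\big(|f_s(\mathbf x)-\mathbf u^\top\mathbf x|>\theta\ \big|\ \mathbf X_1,\dots,\mathbf X_s\big)\le2e\cdot\exp\Big(-\frac{\theta^2}{4q_s}\Big). \tag{5}$$

*Averaging over the instances.* Since $A_{i-1}\succeq I$, the Sherman–Morrison formula gives
$$q_{i-1}-q_i=\frac{(\mathbf z_{i-1}^\top\mathbf X_i)^2}{1+\mathbf X_i^\top A_{i-1}^{-1}\mathbf X_i}\ge\frac12(\mathbf z_{i-1}^\top\mathbf X_i)^2 .$$
Dividing by $q_{i-1}q_i\le q_{i-1}^2\le\|\mathbf z_{i-1}\|^2$, we get
$$\frac1{q_i}-\frac1{q_{i-1}}\ge\frac{\zeta_i}2,\qquad\text{where }\ \zeta_i=\frac{(\mathbf z_{i-1}^\top\mathbf X_i)^2}{\|\mathbf z_{i-1}\|^2}\in[0,1]. \tag{6}$$
Hence $1/q_s\ge\frac12\sum_{i=1}^s\zeta_i$, and the right-hand side of (5) is at most $6\prod_{i=1}^se^{-\theta^2\zeta_i/8}$.

The vector $\mathbf z_{i-1}\in V$ depends only on $\mathbf X_1,\dots,\mathbf X_{i-1}$, so by (1) the conditional mean of $\zeta_i$ is at least $\lambda$. As $e^{-y}\le1-y/2$ on $[0,1]$ and $\theta^2\le8$,
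$$\mathbb E\big[e^{-\theta^2\zeta_i/8}\ \big|\ \mathbf X_1,\dots,\mathbf X_{i-1}\big]\le1-\frac{\lambda\theta^2}{16}\le e^{-\lambda\theta^2/16}.$$
Applying this for $i=s,s-1,\dots,1$ completes the proof. □

### 4.2 Proof of Theorem 1

Call step $t$ *forced* if $N_{t-1}\le\rho_t$. Call it *bad* if it is not forced and $|\widehat\Delta_t-\Delta_t|>\theta_t$. Each forced step $t\le n$ raises the counter from a value in $[0,\rho_n]$, so there are at most $\rho_n+1$ of them. Step 1 is forced.

*Bad steps are rare.* Fix $t\ge2$. The instance $\mathbf X_t$ is independent of $\mathcal F_{t-1}$, which determines $N_{t-1}$ and the function $f_{N_{t-1}}$. Writing $\mu$ for the law of $\mathbf X_t$, and taking a union bound over the values of $N_{t-1}$, we obtain
$$\begin{aligned}
\mathbb P(t\text{ is bad})&=\int\mathbb P\Big(N_{t-1}>\rho_t,\ |f_{N_{t-1}}(\mathbf x)-\mathbf u^\top\mathbf x|>\theta_t\Big)\,d\mu(\mathbf x)\\
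&\le\int\sum_{\rho_t<s<t}\mathbb P\left(|f_s(\mathbf x)-\mathbf u^\top\mathbf x|>\sqrt{\frac{128\ln t}{\lambda s}}\right)d\mu(\mathbf x)\ \le\ t\cdot6t^{-8}.
\end{aligned}$$
The last inequality is Lemma 2, which applies because $s>\rho_t\ge(16\ln t)/\lambda$ makes the square root at most $\sqrt8$. The expected number of bad steps is therefore at most $6\sum_{t\ge2}t^{-7}<1$.

*The remaining steps.* Let $G$ be the set of steps $t\le n$ that are neither forced nor bad and satisfy $|\widehat\Delta_t|\le\theta_t$. Each step marks at most one example, and a step that marks one is forced, bad, or in $G$. A step with $\widehat Y_t\Delta_t<0$ is also forced, bad, or in $G$, since it has $|\widehat\Delta_t|\le|\widehat\Delta_t-\Delta_t|$. Using (2) and $|\Delta_t|\le1$, we conclude that
$$\mathbb EN_n\le\rho_n+2+\mathbb E|G|,\qquad R_n\le\rho_n+2+\mathbb E\sum_{t\in G}|\Delta_t| . \tag{7}$$

Every $t\in G$ has $N_{t-1}\ge1$ and
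$$|\Delta_t|\le2\theta_t\le\sqrt{K/N_{t-1}} . \tag{8}$$
Moreover, at most two steps of $G$ share the same value of $N_{t-1}$, because $t\in G$ causes the counter to increase at step $t+1$.

Fix $\varepsilon>0$, and let $T_\varepsilon$ be the number of steps $t\le n$ with $|\Delta_t|<\varepsilon$. By (8), the steps of $G$ with $|\Delta_t|\ge\varepsilon$ have $N_{t-1}\le K/\varepsilon^2$. Therefore
$$|G|\le T_\varepsilon+\frac{2K}{\varepsilon^2},\qquad\quad
\sum_{t\in G}|\Delta_t|\le\varepsilon T_\varepsilon+2\sum_{1\le s\le K/\varepsilon^2}\sqrt{\frac Ks}\le\varepsilon T_\varepsilon+\frac{4K}{\varepsilon}. \tag{9}$$

Assumption 1 gives $\mathbb ET_\varepsilon\le cn\varepsilon^\alpha$. Choose $\varepsilon=(K/n)^{1/(2+\alpha)}$, so that $K/\varepsilon^2=n\varepsilon^\alpha$. The two quantities in (9) then have expectations at most $(c+2)\,n\varepsilon^\alpha$ and $(c+4)\,n\varepsilon^{1+\alpha}$. Substituting in (7) proves the theorem. □

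## 5 Conclusions and open problems

The guarantees for the adaptive sampler follow from one tail bound at a fixed point and one counting argument. The proof covers singular correlation matrices without modification. It also shows that $O((\ln n)/\lambda)$ forced queries suffice, in place of $O((d+\ln n)/\lambda^2)$. Although $d$ is absent from Theorem 1, the rank of $\Sigma$ is at most $1/\lambda$, so the result does not extend to correlation operators of infinite rank.

Two questions raised by CCG are not settled here. The first is whether the forced steps can be dropped altogether; we use them to ensure $\theta^2\le8$ in Lemma 2. The second is whether similar bounds hold when the same threshold is used to query the small-margin instance itself. In that case the stored instances no longer have law $\mu$, and (1) gives no lower bound on the increments in (6).
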